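# Acceleration by the radius alone: an optimal trust-region radius update and the cost of bounded expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieussec and Bastin have organised trust-region radius updates by structural conditions, under which all the usual rules share the first-order complexity $\mathcal O(\varepsilon^{-2})$. We ask whether the choice of the radius can improve that exponent. To isolate its effect we use linear models, so that every step follows the negative gradient and the radius is the only decision left.

We construct a deterministic gradient-scaled rule that reaches $\|\nabla f\|\le\varepsilon$ in $\mathcal O(\varepsilon^{-7/4})$ iterations on nonconvex functions with Lipschitz gradient and Hessian. The bound is free of logarithms and of the dimension. The method uses no momentum and no Hessian information, and every accepted step passes the usual ratio test. The same rule has the local rate $1-\Omega(\sqrt{m/L})$ under a Polyak–Łojasiewicz inequality with constant $m$, although the constraint is active at every iteration.

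Two lower bounds complete the classification. No sequence of radii improves on the exponent $7/4$. Every rule with bounded expansion, including the five surveyed by Rieussec and Bastin, needs $\varepsilon^{-2+o(1)}$ iterations.

Unconstrained optimisation · Trust-region methods · Radius update rules · Steepest descent · Acceleration · Worst-case complexity

## 1 Introduction

A trust-region method for $\min_{x\in\mathbb R^d}f(x)$ minimises a model over a ball, tests the resulting step and chooses the next radius. Its speed is normally credited to the model and to the subproblem solver, while the radius is treated as a safeguard. This paper determines how much speed the radius can supply by itself.

**The radius update problem.** Rieussec and Bastin [18, 19] compare five mechanisms: the fixed-factor rule R-delta, the step-driven rule R-step, the retrospective rule R-RTR, the DFO-like rule R-DFO, and the gradient-scaled rule R-grad of Fan and Yuan [11]. They derive first-order guarantees from three conditions, namely a lower bound on the radius, contraction after a failure, and bounded expansion after a success. All five rules obtain the bound $\mathcal O(\varepsilon^{-2})$. When the model Hessian is consistent and the constraint becomes inactive, they also obtain the same local rate.

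Part II closes by proposing new mechanisms that drive the ratio $\mu_k=\Delta_k/\|g_k\|$ in other ways. This raises two questions. Can such a mechanism be faster than the existing ones by a power of $\varepsilon$? If so, which structural condition holds the existing ones back?

**Contributions and outline.** We answer both questions for linear models, where no gain can be attributed to the model.

Section 3 introduces the rule R-Cheb. It reads $\mu_k$ from one fixed sequence of Chebyshev steps. It returns to the beginning of that sequence when a step is rejected or the gradient norm has changed by a factor of two.

Section 4 contains the main estimate. A block of these steps departs from its quadratic idealisation by no more, up to a constant, than a single gradient step of the same total size would (Proposition 4.2). It follows that a rejection can occur only after the iterates have travelled far enough to pay for it.

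Section 5 derives the complexity
$$
\mathcal O\big(L^{1/2}L_H^{1/4}(f(x_0)-f_{\rm low})\,\varepsilon^{-7/4}\big),
$$
where $L$ and $L_H$ are the Lipschitz constants of the gradient and of the Hessian (Theorem 5.1). It also gives the rate $\mathcal O(k^{-4/3})$ on convex problems, the accelerated local rate, and a variant that needs no problem constant.

Section 6 shows that the displayed bound is optimal over all sequences of radii, in its dependence on all four quantities (Theorem 6.1). It then shows that bounded expansion forces the exponent $2$ (Theorem 6.2). Both results hold even for radii chosen with full knowledge of $f$.

**What is new here.** The principal results are Theorems 5.1 and 6.2. We know of no earlier dimension-free bound with exponent below two, on this class, for a method that moves only along the current negative gradient, whether monotone or not. The estimates of Section 4 are also new. The Chebyshev steps and their recursive ordering are classical.

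**Relation to existing work.** Steepest descent can require essentially $\varepsilon^{-2}$ iterations [8]. So can the classical trust-region Newton method, on an example whose Hessian is Lipschitz along the path of the iterates [9]. The refinement $o(\varepsilon^{-2})$ holds on each fixed function [12]. Trust-region methods of complexity $\mathcal O(\varepsilon^{-3/2})$ use the Hessian [10].

Among gradient methods, the exponent $7/4$ was obtained with logarithmic factors in [5, 14] and without them in [16, 17]. All these methods use momentum. From [14, 16] we borrow the separate treatment of the positive and negative eigenspaces of a frozen Hessian. From [16] we borrow the idea of charging restarts to the distance travelled.

Chebyshev steps for convex quadratics go back to Young [20]. Our ordering is a variant of that of Lebedev and Finogenov [15], whose partial products and sensitivity to additive noise are studied in [1]. Long steps also accelerate gradient descent on general smooth convex functions [2, 13], the silver schedule giving $\mathcal O(k^{-1.271\ldots})$. Random steps give the square-root rate on separable strongly convex functions [3]. These results need no Lipschitz Hessian, but they rely on convexity and allow the objective to increase.

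For general deterministic first-order methods, [7] proves the lower bound $\Omega(\varepsilon^{-12/7})$, and the exponent $7/4$ is reported in the preprint [21]. Theorem 6.1 is a short independent argument for steepest descent, built on a simplified form of the chain function of [6].

## 2 Background and standing assumptions

We use the labels of [19] and write $g_k=\nabla f(x_k)$. Norms are Euclidean or the induced operator norms.

**Assumption f.Bb.** $f\ge f_{\rm low}$ on $\mathbb R^d$. We put $\delta_0=f(x_0)-f_{\rm low}$.

**Assumption f.Lg.** $\nabla f$ is Lipschitz continuous with constant $L$.

**Assumption f.LH.** $\nabla^2f$ exists and is Lipschitz continuous with constant $L_H$.

### 2.1 The basic algorithm with linear models

With the model $m_k(s)=f(x_k)+g_k^\top s$, the trial step and the acceptance ratio are
$$
s_k=-\mu_kg_k,\qquad \mu_k=\frac{\Delta_k}{\|g_k\|},\qquad
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\mu_k\|g_k\|^2}.
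$$
Fix $\eta\in(0,1/3]$. If $\rho_k\ge\eta$, the step is accepted and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The method stops if $g_k=0$. An iteration costs one function value and at most one gradient.

Every accepted step satisfies
$$
f(x_k)-f(x_{k+1})\ge\eta\|g_k\|\,\|s_k\|, \tag{2.1}
$$
and f.Lg gives, at every iteration,
$$
\rho_k\ge1-L\mu_k/2. \tag{2.2}
$$

### 2.2 Structural conditions

A rule is *weakly admissible* in the sense of [18] if it satisfies the first two conditions below, written here for linear models.

**Condition C.LbR.** There is $\kappa>0$ with $\Delta_k\ge\kappa\min_{i\le k}\|g_i\|$ for all $k$.

**Condition C.DecR.** There is $\gamma_2<1$ with $\Delta_{k+1}\le\gamma_2\Delta_k$ after every rejected step.

*Strong* admissibility adds the requirement $\Delta_{k+1}\le\gamma_3\Delta_k$. We use a more permissive form, which lets a rule limit either the radius or the multiplier.

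**Condition C.BE** (bounded expansion). There is $\gamma_3>1$ such that
$$
\min\{\Delta_{k+1}/\Delta_k,\ \mu_{k+1}/\mu_k\}\le\gamma_3
$$
after every accepted step, and $\Delta_{k+1}\le\Delta_k$ after every rejected step.

R-delta, R-step, R-RTR and R-DFO satisfy C.BE through the first ratio. R-grad, capped or not, satisfies it through the second.

## 3 A gradient-scaled update with unbounded expansion

### 3.1 The sequence of multipliers

For $T\ge1$, let $T^\pm=2T\pm2\sqrt{T^2-T}$. Then
$$
T^-+T^+=T^-T^+=4T,\qquad 1<T^-\le2\le T^+,\qquad T^+-1=T^+/T^-. \tag{3.1}
$$
Define finite sequences, called *words*, by concatenation:
$$
W_0(T)=(T),\qquad W_{h+1}(T)=W_h(T^-)\,W_h(T^+).
$$
The *polynomial* of a word is the product of $1-t\lambda$ over its entries $t$. Let $(t_j)_{j\ge0}$ be the infinite concatenation $W_0(1)W_1(1)W_2(1)\cdots$. To two decimals it begins
$$
1;\quad 2,\ 2;\quad 1.17,\ 6.83,\ 1.17,\ 6.83;\quad 1.45,\ 3.24,\ 1.04,\ 26.27,\ \dots
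$$
Finally, put
$$
q_0(\lambda)=\lambda,\qquad q_{h+1}=4q_h(1-q_h),\qquad F_i=\prod_{h<i}(1-q_h).
$$
Each $q_h$ maps $[0,1]$ into itself.

**Lemma 3.1.**

1. The word $W_h(T)$ has $2^h$ entries, all at least $1$, with sum $4^hT$.
2. Its polynomial is $1-Tq_h$, whose modulus on $[0,1]$ is at most $\max\{1,T-1\}$.
3. For $n\ge1$, $\sum_{j<n}t_j\ge(n+1)^2/16$.
4. If $i\ge1$ and $t$ is an entry of $W_i(1)$, then $t\le4^i/2$ and $t\lambda F_i(\lambda)^2\le8/27$ on $[0,1]$.

*Proof.* The first two parts follow by induction from (3.1), since
$$
(1-T^-q_h)(1-T^+q_h)=1-Tq_{h+1}.
$$
For part 3, take $i\ge1$ with $2^i\le n+1<2^{i+1}$. The first $n$ entries contain $W_{i-1}(1)$, whose sum is $4^{i-1}\ge(n+1)^2/16$.

For part 4, $W_i(1)$ consists of two copies of $W_{i-1}(2)$, each with sum $4^i/2$. Moreover $q_i=4^i\lambda F_i$, so
$$
4^i\lambda F_i^2=q_iF_i\le4q_{i-1}(1-q_{i-1})^2\le16/27. \qquad\square
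$$

### 3.2 The rule

**Update R-Cheb.** Fix $\ell\ge L$. Keep a counter $j$ and a reference value $\Gamma$, initially $j=0$ and $\Gamma=\|g_0\|$. At iteration $k$ use
$$
\Delta_k=\frac{t_j}{\ell}\,\|g_k\|.
$$
If the step is accepted and $\Gamma/2<\|g_{k+1}\|<2\Gamma$, increase $j$ by one. Otherwise set $j=0$ and $\Gamma=\|g_{k+1}\|$.

The iterations between two resets form an *epoch*. A completed epoch is of one of three types:

- *rejected*, if it ends with a rejected step;
- *falling*, if it ends with $\|g_{k+1}\|\le\Gamma/2$;
- *rising*, if it ends with $\|g_{k+1}\|\ge2\Gamma$.

The *length* $S$ of an epoch is the sum of the norms of its accepted steps.

**Proposition 3.2.** Under f.Bb and f.Lg, R-Cheb is weakly admissible and $\sum_k\|g_k\|^2\le2\ell\delta_0/\eta$. If an epoch, or an initial part of one, has $N$ iterations, length $S$ and reference value $\Gamma$, then
$$
N^2\le32\,\ell S/\Gamma. \tag{3.2}
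$$

*Proof.* Since $t_j\ge1$, C.LbR holds with $\kappa=1/\ell$. By (2.2), a rejection requires $t_j>4/3$. Hence C.DecR holds with $\gamma_2=3/4$, and the first step of every epoch is accepted. Each rejection is thus followed by an accepted step from the same point. An accepted step decreases $f$ by at least $\eta\|g_k\|^2/\ell$, which gives the summability.

If there are $n\ge1$ accepted steps, then $N\le n+1$ and $S\ge\frac{\Gamma}{2\ell}\sum_{j<n}t_j$. Lemma 3.1(3) gives (3.2). $\square$

The rule therefore retains the bound $\mathcal O(\varepsilon^{-2})$ without f.LH. By (3.2), the distance covered in an epoch grows quadratically with its number of iterations. It remains to show that epochs are not cut short too often.

## 4 Behaviour of the rule on nonquadratic functions

Throughout this section f.Lg and f.LH hold. Dividing $f$ by $\ell$ leaves the iterates unchanged, so we take $\ell=1$. The multipliers are then the $t_j$, and $\|\nabla^2f\|\le1$. The letter $C$ denotes absolute constants.

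We compare each word with the quadratic defined by the Hessian at its own starting point, and change the Hessian whenever two words are joined. The polynomials are very large at negative eigenvalues, so the comparison is made only above a small negative threshold. Put $a_h=4^{-h-2}$, and let $\Pi_h(H)$ be the spectral projector of a symmetric matrix $H$ for $[-a_h,1]$.

### 4.1 Changing the Hessian

We use the Davis–Kahan theorem in the following form [4, Thm. VII.3.1]. If $\Pi$ and $\widetilde\Pi$ are spectral projectors of symmetric matrices $H$ and $H'$ for subsets of $[\alpha,\infty)$ and $(-\infty,\alpha-b]$ respectively, with $b>0$, then $\|\Pi\widetilde\Pi\|\le\|H-H'\|/b$.

**Lemma 4.1.** On $[-a_h,1]$ one has $-1/8\le q_h\le1$. Moreover, let $H,H'$ be symmetric with norms at most $1$. Let $\Pi$ be a spectral projector of $H$ for a subset of $[-a_{h+1},1]$, and let $\Pi'=\Pi_h(H')$. For $T\ge1$ put $P=1-Tq_h$ and $\tau=4^hT$. If $\|v\|,\|w\|\le G$, then
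$$
\|\Pi(w-P(H)v)\|\le\|\Pi'(w-P(H')v)\|+68\,\tau G\|H-H'\|.
$$

*Proof.* Put $u_j=1-2q_j$, so that $u_{j+1}=2u_j^2-1$. On $[0,1]$ we have $|u_j|\le1$. For $\lambda\in[-a_h,0]$, write $\lambda=-\sinh^2\varphi$ with $0\le\varphi\le2^{-h-2}$. Then $u_j(\lambda)=\cosh(2^{j+1}\varphi)$. Thus $u_h\le\cosh(1/2)<5/4$, which proves the first assertion. We also obtain
$$
\prod_{j<h}\ \max_{[-a_h,1]}|u_j|\le e^{1/2}<2. \tag{4.1}
$$

Let $X=\Pi\Pi'$ and $E_j=Xu_j(H')-u_j(H)X$. Then $E_j=\Pi E_j\Pi'$, and
$$
E_0=2\Pi(H-H')\Pi',\qquad E_{j+1}=2E_ju_j(H')+2u_j(H)E_j.
$$
By (4.1),
$$
\|XP(H')-P(H)X\|=\tfrac T2\|E_h\|\le2\tau\|H-H'\|.
$$
The Davis–Kahan theorem gives
$$
\|\Pi(I-\Pi')\|\le\frac{\|H-H'\|}{a_h-a_{h+1}}\le22\cdot4^h\|H-H'\|,
$$
and the first assertion gives $\|P(H)\Pi\|\le2T$. Now expand:
$$
\begin{aligned}
\Pi(w-P(H)v)={}&X(w-P(H')v)+\Pi(I-\Pi')w\\
&-P(H)\Pi(I-\Pi')v+\big(XP(H')-P(H)X\big)v.
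\end{aligned}
$$
The last three terms are bounded by $22$, $44$ and $2$ times $\tau G\|H-H'\|$. $\square$

### 4.2 A word behaves like a single step

**Proposition 4.2.** Suppose that gradient steps with multipliers $W_h(T)$ lead from $x$ to $x''$, and that the gradient norm is at most $G$ at all these iterates, both ends included. Put $H=\nabla^2f(x)$ and $\tau=4^hT$. Then
$$
\big\|\Pi_h(H)\big[\nabla f(x'')-(I-Tq_h(H))\nabla f(x)\big]\big\|\le136\,L_H\tau^2G^2.
$$

*Proof.* For $h=0$ this is Taylor's theorem, with constant $1/2$. Assume the result at height $h$, and consider $W_{h+1}(T)=W_h(T^-)W_h(T^+)$.

Let $x'$ be the iterate between the two halves, and let $g,g',g''$ be the gradients at $x,x',x''$. Put $\tau_\pm=4^hT^\pm$, $P_\pm=1-T^\pm q_h$ and $\Pi=\Pi_{h+1}(H)$. The vector to be estimated is
$$
\Pi\big(g''-P_+(H)g'\big)+P_+(H)\,\Pi\big(g'-P_-(H)g\big). \tag{4.2}
$$

Since $\|\nabla^2f(x')-H\|\le L_H\tau_-G$, Lemma 4.1 and the induction hypothesis at $x'$ bound the first term by
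$$
L_HG^2\big(136\,\tau_+^2+68\,\tau_-\tau_+\big).
$$
For the second term, Lemma 4.1 and (3.1) give
$$
\|P_+(H)\Pi\|\le\max\{T^+-1,\ 1+T^+/8\}\le\frac54\,\frac{\tau_+}{\tau_-}.
$$
The range of $\Pi$ lies in that of $\Pi_h(H)$. The induction hypothesis at $x$ therefore bounds the second term by $\frac54\cdot136\,L_HG^2\tau_-\tau_+$.

Altogether, (4.2) has norm at most
$$
136\,L_HG^2\big(\tau_+^2+\tfrac74\tau_-\tau_+\big)\le136\,L_HG^2(\tau_-+\tau_+)^2,
$$
and $\tau_-+\tau_+=4^{h+1}T$. $\square$

### 4.3 The gradient before a long step

A step with multiplier $t$ can amplify an error by a factor of order $t$. We therefore need an estimate in a norm weighted by the step about to be tried.

**Lemma 4.3.** Consider an epoch with reference value $\Gamma$ whose counter has reached $j$. Number its iterates $x_0,\dots,x_j$, and let $S$ be the length of these $j$ steps. Put $t=t_j$ and $H=\nabla^2f(x_j)$, and let $\Pi$ be the spectral projector of $H$ for $[0,1]$. Then
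$$
\Pi g_j=P(H)\Pi g_0+e,\qquad \|(I+tH)e\|\le CL_HS^2, \tag{4.3}
$$
for a polynomial $P$ with $|(1-t\lambda)P(\lambda)|\le1$ on $[0,1]$. If $j\ge1$, then also $t\lambda P(\lambda)^2\le8/27$ on $[0,1]$, and $t\|g_j\|\le8S$.

*Proof.* For $j=0$, take $P=1$ and $e=0$. Otherwise $t$ is an entry of some $W_i(1)$ with $i\ge1$. The word $W_{i-1}(1)$ has been completed, so
$$
4^i\Gamma\le8S. \tag{4.4}
$$
Together with $t\le4^i/2$ and $\|g_j\|\le2\Gamma$, this gives $t\|g_j\|\le8S$.

*Step 1: decomposition.* The entry $t$ lies in nested words
$$
W_i(1)=V_i\supset V_{i-1}\supset\dots\supset V_0=(t),\qquad V_h=W_h(T_h).
$$
Comparing sums gives $T_h\le4^{i-h}$. Let $B_h$ be the part of $V_{h+1}$ that precedes $V_h$. It is either empty or equal to $W_h(T_{h+1}^-)$. The steps already taken are, in order,
$$
W_0(1),\dots,W_{i-1}(1),\ B_{i-1},\dots,B_0. \tag{4.5}
$$
Every word in this list has parameter at most $2$, so its polynomial has modulus at most $1$ on $[0,1]$.

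Let $R_h$ be the product of the polynomials of $B_{h-1},\dots,B_0$. We claim that, on $[0,1]$,
$$
|(1-t\lambda)R_h|\le\max\{1,T_h-1\}. \tag{4.6}
$$
If $t$ is the last entry of $V_h$, the product is the polynomial of $V_h$, and Lemma 3.1(2) applies. Otherwise let $V_{h'}$, with $h'<h$, be the largest of the nested words that ends at $t$. It is the first half of $V_{h'+1}$, so $T_{h'}\le2$. The product then consists of the polynomials of $V_{h'}$ and of some of the $B$'s, and has modulus at most $1$.

Since $1+t\lambda=2-(1-t\lambda)$, (4.6) implies
$$
(1+t\lambda)|R_h|\le3\cdot4^{i-h}. \tag{4.7}
$$
Take $P=F_iR_i$. Its two stated properties follow from (4.6) with $T_i=1$ and from Lemma 3.1(4).

*Step 2: the errors.* For a nonempty word of (4.5) with polynomial $P_W$, initial gradient $v$ and final gradient $w$, call $\Pi(w-P_W(H)v)$ its *defect*. Suppose the word has height $h$ and starts within distance $r$ of $x_j$. Lemma 4.1 and Proposition 4.2, with $G=2\Gamma$, bound its defect by
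$$
CL_H4^h\Gamma\,(4^h\Gamma+r).
$$
By telescoping, $e$ is the sum of the defects, each multiplied by the polynomials of all later words evaluated at $H$.

For $B_h$ we may take $r=6\cdot4^h\Gamma$, and the later words contribute $R_h$. For $W_h(1)$ we may take $r=3\cdot4^i\Gamma$, and the later words contribute $R_i$ times a polynomial of modulus at most $1$. Hence (4.7) gives
$$
\|(I+tH)e\|\le CL_H\Gamma^2\sum_{h<i}\big(4^{i-h}16^h+4^h4^i\big)\le CL_H16^i\Gamma^2.
$$
Inequality (4.4) completes the proof. $\square$

### 4.4 Two properties of the epochs

The following statement is invariant under rescaling of $f$, so it holds for every $\ell\ge L$.

**Theorem 4.4.** There is an absolute constant $c_0>0$ with the following properties.

1. A rejected epoch with reference value $\Gamma$ and length $S$ satisfies $L_HS^2\ge c_0\Gamma$.
2. If a rising epoch with reference value $\Gamma$ and length $S$ is followed by a falling epoch of length $S'$, then $L_H(S+S')^2\ge c_0\Gamma$.

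*Proof.* In both parts we apply Lemma 4.3 at the last iteration $j$ of the epoch of length $S$. Put $\theta=L_HS^2/\Gamma$. The vector $e$ lies in the range of $\Pi$, and on $[0,1]$ both $\sqrt{t\lambda}$ and $|1-t\lambda|$ are at most $1+t\lambda$.

*Part 1.* Here $j\ge1$. Discarding the negative eigenvalues of $H$ and using (4.3), we obtain
$$
t\,g_j^\top Hg_j\le\big(\sqrt{8/27}+C\theta\big)^2\Gamma^2.
$$
Taylor's theorem, with $\|g_j\|>\Gamma/2$ and $t\|g_j\|\le8S$, gives
$$
1-\rho_j\le\frac{t\,g_j^\top Hg_j}{2\|g_j\|^2}+\frac{L_H}{6}t^2\|g_j\|
\le2\big(\sqrt{8/27}+C\theta\big)^2+22\,\theta.
$$
At $\theta=0$ the right-hand side is $16/27<2/3$. A rejection makes the left-hand side larger than $2/3$. Thus $\theta$ is bounded below by a positive absolute constant.

*Part 2.* Since $\|g_{j+1}-(I-tH)g_j\|\le L_HS^2/2$, (4.3) gives
$$
\|\Pi g_{j+1}\|\le(1+C\theta)\Gamma.
$$
If $C\theta>1/5$, we are done. Otherwise put $\Gamma'=\|g_{j+1}\|\ge2\Gamma$. Then $\|\Pi g_{j+1}\|\le\frac35\Gamma'$, and so $\|(I-\Pi)g_{j+1}\|\ge\frac45\Gamma'$.

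The next epoch stays within distance $S+S'$ of $x_j$. Each of its steps $s=-t'g$ therefore replaces the gradient $g$ by $(I-t'H)g$, up to an error of norm at most $L_H(S+S')\|s\|$. On the range of $I-\Pi$, the matrix $I-t'H$ does not decrease norms. Since that epoch is falling,
$$
\tfrac12\Gamma'\ge\tfrac45\Gamma'-L_H(S+S')S'.
$$
Hence $L_H(S+S')^2\ge\frac35\Gamma$. $\square$

## 5 Worst-case complexity and local rate

In this section f.Bb, f.Lg and f.LH hold.

### 5.1 Worst-case complexity

**Theorem 5.1.** If the iterates of R-Cheb satisfy $\|g_k\|>\varepsilon$ for all $k<N$, then
$$
N\le10\sqrt{\frac{\ell\delta_0}{\eta}}\;\varepsilon^{-1}
+\frac{10}{\eta\,c_0^{1/4}}\;\ell^{1/2}L_H^{1/4}\,\delta_0\,\varepsilon^{-7/4}.
$$
Rejected iterations are included in the count.

*Proof.* Consider the epochs that begin before iteration $N$, the last one being truncated if necessary. Let epoch $e$ have $N_e$ iterations, length $S_e$ and reference value $\Gamma_e>\varepsilon$. By (2.1),
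$$
\Sigma:=\sum_eS_e\le\frac{\delta_0}{\eta\varepsilon}. \tag{5.1}
$$

Cut the list of epochs after every rejected epoch, and between every rising epoch and a falling successor. These rejected epochs and these pairs are mutually disjoint. By Theorem 4.4, the number $n_c$ of cuts satisfies
$$
n_c\le\Sigma\sqrt{L_H/(c_0\varepsilon)}. \tag{5.2}
$$

Within each of the resulting groups, the reference values first decrease and then increase, by a factor of at least two each time. Either phase may be empty. As all these values exceed $\varepsilon$, their reciprocals sum to at most $3/\varepsilon$ in each group. By (3.2) and the Cauchy–Schwarz inequality,
$$
N\le\sum_e\sqrt{\frac{32\,\ell S_e}{\Gamma_e}}
\le\Big(32\,\ell\,\Sigma\sum_e\frac1{\Gamma_e}\Big)^{1/2}
\le10\sqrt{\frac{\ell\,\Sigma\,(1+n_c)}{\varepsilon}}. \tag{5.3}
$$
It remains to use $\sqrt{1+n_c}\le1+\sqrt{n_c}$ and to substitute (5.1) and (5.2). $\square$

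**Corollary 5.2** (convex problems). Suppose also that $f$ is convex and that $\{f\le f(x_0)\}$ has diameter $R<\infty$. Then $f(x_k)-\min f\le\varepsilon$ after
$$
\mathcal O\big(\ell^{1/2}R\,\varepsilon^{-1/2}+\ell^{1/2}L_H^{1/4}R^{7/4}\varepsilon^{-3/4}\big)
$$
iterations, the constant depending only on $\eta$. In particular $f(x_k)-\min f=\mathcal O(k^{-4/3})$.

*Proof.* Convexity gives $f(x_k)-\min f\le R\|g_k\|$. Suppose an epoch starts with gap $\delta$, and group it with all later epochs that start with gap above $\delta/2$. Every iteration of the group has $\|g_k\|>\delta/(4R)$. Apply Theorem 5.1 from the start of the group, with tolerance $\delta/(4R)$ and $f_{\rm low}=\min f$. This bounds the size of the group by the displayed expression with $\delta$ in place of $\varepsilon$. The initial gap at least halves from one group to the next, so these bounds sum geometrically over the groups with $\delta>\varepsilon$. $\square$

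### 5.2 The local rate with an active constraint

**Theorem 5.3.** Consider an infinite run of R-Cheb, and let $f_\infty=\lim_kf(x_k)$. Suppose that, for some $m>0$ and all large $k$,
$$
\|g_k\|^2\ge2m\,(f(x_k)-f_\infty). \tag{5.4}
$$
Then only finitely many steps are rejected, and
$$
\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\Big(-\tfrac19\sqrt{\eta m/\ell}\Big).
$$

*Proof.* For a late epoch, or an initial part of one, (2.1) and (5.4) give $\eta S\Gamma/2\le\Gamma^2/(2m)$. Hence $S\le\Gamma/(\eta m)$. By (3.2), the epoch has at most $6\sqrt{\ell/(\eta m)}$ iterations.

The next reference value is at most $\Gamma+LS$, so two consecutive epochs have total length $\mathcal O(\Gamma)$. By Proposition 3.2, the reference values tend to zero. Both events of Theorem 4.4 are therefore eventually impossible.

From then on, a rising epoch could be followed only by rising epochs, which contradicts $\Gamma\to0$. All late epochs are thus falling. Each halves the reference value, and $\|g_k\|<2\Gamma$ within an epoch. The result follows from $(\ln2)/6>1/9$. $\square$

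If $x_k\to x^*$ with $\nabla^2f(x^*)\succ0$, then (5.4) holds for every $m<\lambda_{\min}(\nabla^2f(x^*))$. The rule is not given $m$, $L_H$ or $\varepsilon$.

### 5.3 Removing the knowledge of $L$

The conclusions of Theorem 4.4 can be tested during the run, which allows a geometric search for $\ell$.

**Update R-Cheb, adaptive variant.** Start from any $\ell=\ell_0>0$. In the notation of Theorem 4.4, double $\ell$ after a rejected epoch with $\ell S^2<\Gamma$, and after a rising–falling pair with $\ell(S+S')^2<\Gamma$.

**Proposition 5.4.** Put $\bar\ell=\max\{\ell_0,\,2L,\,2L_H/c_0\}$. The adaptive variant reaches $\|g_k\|\le\varepsilon$ in $\mathcal O(\bar\ell^{\,3/4}\delta_0\,\varepsilon^{-7/4})$ iterations as $\varepsilon\to0$. Theorem 5.3 holds for it with $\bar\ell$ in place of $\ell$.

*Proof.* The two epochs of a rising–falling pair use the same $\ell$. By Theorem 4.4, no doubling occurs once $\ell\ge\max\{L,L_H/c_0\}$. Thus $\ell\le\bar\ell$ throughout, and there are at most $J=\log_2(\bar\ell/\ell_0)$ doublings.

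An epoch without an accepted step has one iteration and causes a doubling. Every other epoch satisfies (3.2) with $\bar\ell$. In the proof of Theorem 5.1, each cut now corresponds either to a doubling or to a length of at least $\sqrt{\varepsilon/\bar\ell}$. Hence (5.3) becomes
$$
N\le J+10\Big[\frac{\bar\ell\,\Sigma}{\varepsilon}\Big(1+J+\Sigma\sqrt{\bar\ell/\varepsilon}\Big)\Big]^{1/2},
$$
and (5.1) gives the first claim.

After the last doubling, every epoch begins with an accepted step, so $\|g_k\|\to0$. Both conclusions of Theorem 4.4 then hold with $\bar\ell$ in place of $L_H/c_0$. The proof of Theorem 5.3 applies unchanged. $\square$

## 6 Sharpness of the bound and necessity of unbounded expansion

### 6.1 No radius rule is faster

The first lower bound needs neither a structural condition nor an acceptance test.

**Theorem 6.1.** Fix $L,L_H,\delta>0$. For every sufficiently small $\varepsilon$, there are a dimension, a function satisfying f.Bb, f.Lg and f.LH, and a starting point with $\delta_0\le\delta$, with the following property. Every sequence $x_{k+1}=x_k-\mu_kg_k$ with $\mu_k\ge0$ that attains $\|g_n\|\le\varepsilon$ has
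$$
n\ge c\,L^{1/2}L_H^{1/4}\,\delta\,\varepsilon^{-7/4},
$$
where $c>0$ is an absolute constant.

*Proof.* The function has two independent parts. The first forces $P(\lambda)=\prod_{k<n}(1-\mu_k\lambda)$ to be large just to the left of zero. The second forces it to be moderate on $[0,L]$.

*Step 1: construction.* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With the convention $\xi_0=1$, put
$$
\Phi(\xi)=-\sum_{i=1}^K\Psi(\xi_{i-1})\arctan\xi_i,\qquad \xi\in\mathbb R^K.
$$
Then $\Phi(0)=0$ and $\Phi\ge-2K$. The even-numbered terms involve disjoint pairs of variables, as do the odd-numbered terms. The second and third derivatives of $\Phi$ are therefore bounded by an absolute constant $B$. Set
$$
\sigma=\sqrt{\frac{2B\varepsilon}{L_H}},\qquad a=\frac{2\varepsilon}{\sigma},\qquad
K=\Big\lfloor\frac{\delta}{8\varepsilon\sigma}\Big\rfloor,\qquad
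Q=\Big\lceil\frac K{10}\sqrt{\frac La}\,\Big\rceil,
$$
and define
$$
f(v,y)=2\varepsilon\sigma\,\Phi(v/\sigma)+\frac12\sum_{i=1}^Q\lambda_iy_i^2,
\qquad \lambda_i=L\sin^2\frac{(2i-1)\pi}{4Q}.
$$
Start at $v=0$ and $y_i=\sqrt{\delta/(Q\lambda_i)}$. The initial gap is at most $\delta$, and the Hessian is $L_H$-Lipschitz. Its norm is at most $\max\{aB,L\}$, which equals $L$ for small $\varepsilon$. Since $Q$ has the order claimed, it suffices to exclude $\|g_n\|\le\varepsilon$ with $n<Q$.

*Step 2: the chain.* In the variables $\xi=v/\sigma$, a step reads $\xi\mapsto\xi-a\mu_k\nabla\Phi(\xi)$. On the nonnegative orthant,
$$
-\partial_i\Phi=\frac{\Psi(\xi_{i-1})}{1+\xi_i^2}+\Psi'(\xi_i)\arctan\xi_{i+1}\ge0,
$$
the last term being absent for $i=K$. All coordinates are thus nondecreasing. If $i$ is the first coordinate with $\xi_i<1$, then $-\partial_i\Phi>1/2$ and $\|\nabla f\|>\varepsilon$. Hence all coordinates are at least $1$ at iteration $n$.

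Let $k_i$ be the first iteration at which $\xi_i>1/2$, with $k_0=0$. The coordinate $\xi_i$ is still zero at iteration $k_{i-1}$, and $-\partial_i\Phi\le1$ while $\xi_i\le1/2$. Therefore $\sum_{k_{i-1}\le k<k_i}a\mu_k>1/2$ for every $i$, and
$$
P(-a)=\prod_{k<n}(1+a\mu_k)\ge(3/2)^K. \tag{6.1}
$$

*Step 3: the quadratic.* The $y$-part of the gradient gives $\frac\delta Q\sum_i\lambda_iP(\lambda_i)^2\le\varepsilon^2$. Since $\lambda_i\ge L/(4Q^2)$, and $\varepsilon^2\le L\delta$ for small $\varepsilon$,
$$
\frac1Q\sum_{i=1}^QP(\lambda_i)^2\le4Q^2.
$$
Expand $P(\lambda)=\sum_{j\le n}b_j\mathsf T_j(1-2\lambda/L)$ in Chebyshev polynomials. As $n<Q$, discrete orthogonality identifies the left-hand side with $b_0^2+\frac12\sum_{j\ge1}b_j^2$. Thus $|b_j|\le3Q$. Using $\mathsf T_j(1+2z)\le e^{2j\sqrt z}$ for $z\ge0$, we obtain
$$
P(-a)\le3Q^2e^{2n\sqrt{a/L}}\le3Q^2e^{K/5}.
$$
Now $K$ has order $\varepsilon^{-3/2}$, $Q$ is polynomial in $1/\varepsilon$, and $\ln(3/2)>2/5$. This contradicts (6.1) for small $\varepsilon$. $\square$

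### 6.2 Bounded expansion forces the exponent two

Under C.BE, a long step has to be preceded by several other long steps, with no short step between them. Together they amplify a small perturbation so much that the long step cannot be accepted. The next construction supplies a fresh perturbation at every stage of the run.

**Theorem 6.2.** Fix $\gamma_3>1$ and $\eta\in(0,1)$. There is $A>0$ such that, for every sufficiently small $\varepsilon$, there are a function and a starting point with $L\le2$, $L_H\le1$ and $\delta_0$ bounded by an absolute constant, with the following property. Every run satisfying C.BE, whatever its initial radius, takes at least
$$
\tfrac13\,\varepsilon^{-2}\exp\big(-A\sqrt{\ln(1/\varepsilon)}\big)
$$
accepted steps before $\|g_k\|\le\varepsilon$.

*Proof.* All estimates are for sufficiently small $\varepsilon$.

*Step 1: construction.* Fix a smooth compactly supported function $\phi$ with $\phi(u)=-2u$ on $[0,1]$. Fix also a smooth $\beta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $Q=\lceil\varepsilon^{-2}\rceil$, define on $\mathbb R\times\mathbb R^{Q+1}$
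$$
f(v,y)=\phi(\varepsilon v)+\frac12\sum_{i=0}^Qy_i^2+\varepsilon^4\sum_{i=1}^Q\beta(v/\varepsilon-i)\sin y_i.
$$
Start at $v=0$ and $y=(\varepsilon,0,\dots,0)$. At any $v$, at most one of the factors $\beta(v/\varepsilon-i)$ has a nonzero derivative. Consequently, everywhere,
$$
\|\nabla^2f-\operatorname{diag}(0,I)\|\le C\varepsilon^2,\qquad \|\nabla^3f\|\le C\varepsilon, \tag{6.2}
$$
and the assertions on $L$, $L_H$ and $\delta_0$ follow.

For $0\le v\le1/\varepsilon$, we have $-\partial_vf=2\varepsilon+\mathcal O(\varepsilon^3)\in(\varepsilon,3\varepsilon)$. In this region $\|\nabla f\|>\varepsilon$, and a step with multiplier $\mu$ increases $v$ by between $\mu\varepsilon$ and $3\mu\varepsilon$. Put
$$
\Theta=\exp\big(A\sqrt{\ln(1/\varepsilon)}\big).
$$
It suffices to show that every step accepted from this region has $\mu\le\Theta$.

*Step 2: consequences of acceptance.* Write $z=\nabla_yf$, and mark values after the step with a plus sign. By (6.2), an accepted step satisfies
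$$
\mu\|z\|^2\le(2-2\eta+C\mu\varepsilon^2)\|g\|^2,\qquad
\|z_+-(1-\mu)z\|\le C\mu\varepsilon^2\|g\|. \tag{6.3}
$$
At the starting point, $\|g\|^2=5\|z\|^2$. The first accepted multiplier is therefore at most $11$.

Consider an accepted step from the region with $\mu\le\Theta$. If $\mu\le2-\eta/2$, then $|1-\mu|\le1-\mu\eta/4$. Since $\|g\|\le3\varepsilon+\|z\|$, (6.3) gives $\|z_+\|\le\max\{\|z\|,\varepsilon\}$.

If $\mu\ge2-\eta/2$, then (6.3) gives $\mu\|z\|^2\le(2-\eta)(9\varepsilon^2+\|z\|^2)$. Since $\mu-2+\eta\ge\mu\eta/4$, it follows that $\mu\|z\|^2\le72\varepsilon^2/\eta$. In this case $\|g\|=\mathcal O(\varepsilon)$ and $\|z_+\|=\mathcal O(\sqrt\mu\,\varepsilon)$.

Hence there is $\kappa\ge1$, depending only on $\eta$, such that:

- **(a)** an accepted step with $2\le\mu\le\Theta$ starts at a point with $\|g\|\le\kappa\varepsilon$;
- **(b)** an iterate in the region that has been reached using only multipliers at most $\Theta$ has $\|g\|\le\kappa\sqrt\Theta\,\varepsilon$.

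*Step 3: a long step has many long predecessors.* Renumber so that indices refer only to accepted steps, starting from $0$. Suppose that step $r$ starts in the region and is the first with $\mu_r>\Theta$.

Rejections increase neither the radius nor the multiplier. For $j<r$, Condition C.BE therefore gives
$$
\mu_j\ge\mu_{j+1}/\gamma_3\qquad\text{or}\qquad\mu_j\|g_j\|\ge\mu_{j+1}\varepsilon/\gamma_3.
$$
Assume that $\mu_{j+1}\ge\Theta^{3/4}$. In the second alternative, (b) gives $\mu_j\ge\Theta^{1/4}/(\gamma_3\kappa)\ge2$, so (a) applies. In both alternatives, then, $\mu_j\ge\mu_{j+1}/(\gamma_3\kappa)$. Put
$$
J=\Big\lfloor\frac{\ln\Theta}{4\ln(\gamma_3\kappa)}\Big\rfloor.
$$
Backward induction, together with $\mu_0\le11$, shows that $r>J$ and that $\mu_{r-J},\dots,\mu_r\ge\Theta^{3/4}$.

*Step 4: amplification.* Let $i=\lceil v_{r-J}/\varepsilon\rceil\in\{1,\dots,Q\}$. The coordinate $y_i$ and the derivative $z_i$ vanish up to and including iterate $r-J$. Step $r-J$ leaves $y_i=0$ and carries $v$ beyond $(i+1)\varepsilon$. Immediately afterwards, $z_i=\varepsilon^4$.

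From then on $z_i=y_i+\varepsilon^4\cos y_i$, whose derivative in $y_i$ is at least $1/2$. By the mean value theorem, each of the next $J-1$ steps multiplies $|z_i|$ by at least $\mu/2-1\ge\Theta^{1/2}$. Comparing with (b) at iterate $r$ gives
$$
\Theta^{(J-2)/2}\le\kappa\,\varepsilon^{-3}.
$$
Choose $A=6\sqrt{\ln(\gamma_3\kappa)}$. The left-hand side is then $\varepsilon^{-9/2+o(1)}$, a contradiction. $\square$

### 6.3 Summary of the classification

**Table 1.** Dimension-free worst-case complexity with linear models under f.Bb, f.Lg and f.LH.

| Mechanisms | Upper bound | Lower bound |
|---|---|---|
| R-delta, R-step, R-RTR, R-DFO, R-grad | $\mathcal O(\varepsilon^{-2})$, [18] | $\varepsilon^{-2+o(1)}$ |
| Best rule satisfying C.BE | $\mathcal O(\varepsilon^{-2})$ | $\varepsilon^{-2+o(1)}$, Theorem 6.2 |
| Best weakly admissible rule | $\mathcal O(\varepsilon^{-7/4})$, Theorem 5.1 | $\Omega(\varepsilon^{-7/4})$ |
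| Best sequence of radii, given $f$ | $\mathcal O(\varepsilon^{-7/4})$ | $\Omega(\varepsilon^{-7/4})$, Theorem 6.1 |

## 7 Conclusion

With linear models, the radius rule decides the complexity exponent. A lower bound on the radius, contraction after rejection and sufficient decrease at every accepted step are all compatible with the exponent $7/4$ of momentum methods. Bounded expansion is not. Weak and strong admissibility are thus separated by a power of the tolerance, and R-Cheb attains the best order available to any choice of radii.

The rule also obtains an accelerated local rate while the constraint remains active. This complements the mechanism-independent rate theorem of [19], which concerns consistent Hessians and an inactive constraint.

Our results concern exact gradients and first-order criticality, and both lower bounds use a dimension that grows as $\varepsilon$ decreases. We have not optimised the absolute constants or tested the rule numerically. Two questions remain open: whether a comparable gain is available with a changing quasi-Newton model, and how accurate a sampled gradient must be for Theorem 4.4 to remain valid.
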